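\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\BR}{\mathsf{BayesRisk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\usig}{\sigma_{\min}}
\newcommand{\osig}{\sigma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nrmp}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
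\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\hy}{\widehat{y}_{N+1}}

\title{One Ridge Regression Suffices: A Short Proof of\\
Nearly Bayes-Optimal In-Context Learning with Mixed Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Chen, Wang, Xiong and Mei proved that a single transformer can be nearly
Bayes-optimal for in-context linear regression at $K$ noise levels at once. Their
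transformer splits the data, runs $K$ ridge regressions in parallel, and compares
validation losses. We give a short, self-contained proof of this theorem in which
the transformer reads the noise level off the mean squared label and runs
\emph{one} ridge regression. The transformer executes this algorithm exactly on
every input, and the analysis uses one good event. The proof recovers the formal
version of the theorem, including its size bounds and its dependence on the
smallest and largest noise levels. It also improves the excess risk from
$\widetilde{\cO}((\log K/N)^{1/3})$ to $\cO(N^{-1/2})$ for $N$ examples in $\R^d$,
the number of heads from $\cO(K)$ to two, and the token dimension from
$\Theta(Kd)$ to $3d+6$.
\end{abstract}

\section{Introduction}

A transformer performs \emph{in-context learning} (ICL) when it predicts the label
of a new input from labeled examples in its prompt, with its weights held
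fixed~\citep{brown}. Linear regression has become the standard test case for this
ability~\citep{garg,akyurek,oswald}. Under a Gaussian prior the best predictor is
ridge regression, with a penalty determined by the noise level. If that level
changes from prompt to prompt, the transformer has to choose the penalty in context.

Bai et al.~\citep{bai} developed a theory of such \emph{in-context algorithm
selection}. Their results on gradient descent, ridge regression and validation
culminate in the following theorem \citep[Theorem 17; formally, Theorem I.1]{bai}:
one transformer of logarithmic depth approaches the Bayes risk at each of $K$ given
noise levels. The proof runs through the whole of that chain. It must also account
for the examples withheld for validation and control $K$ validation losses
uniformly. The statement itself only asks for a small transformer with small risk,
so we may ask:
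\begin{center}
\emph{How much of this machinery does near Bayes-optimality need?}
\end{center}

Little of it is needed. In the model of the theorem, a label has second moment
$1+\sigma^2$. Hence $\|\by\|^2/N-1$, which one attention layer computes, is an
unbiased estimate of the noise variance. We show that it is accurate enough to set
the penalty before any regression is run.

\paragraph{Summary of contributions and paper outline}
\begin{itemize}[leftmargin=2em,topsep=0pt]
\item We reprove the theorem for the same architecture, input format and data
model, with every bound at least as strong (Theorem~\ref{thm:main} in
Section~\ref{sec:main}).
\item The transformer runs one linear recursion, exactly and on all inputs
(Proposition~\ref{prop:tf}). This replaces the ridge construction, parallel
composition, and evaluation and selection layers of
\citep[Theorem 4 and Appendices A.5, H.1, H.2]{bai}. No high-probability bounds on
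individual inputs, labels or iterates are needed.
\item The statistical analysis compares two ridge estimators in the singular basis
of the design (Proposition~\ref{prop:stat}), using one Gaussian integration by
parts. This replaces the ridge norm bound, the sample-splitting bound and the
validation concentration bound \citep[Lemmas D.1, I.1, I.2]{bai}. One good event
takes the place of five.
\end{itemize}
The complete proof is in Appendices~\ref{app:tools}--\ref{app:main}. It uses no
result of \citep{bai}.

\subsection{Related work}

\paragraph{In-context learning}
Aky\"urek et al.~\citep{akyurek} and von Oswald et al.~\citep{oswald} showed how
attention can take gradient steps on a least squares objective. For mixed noise
levels, the closest work after \citep{bai} is that of Vladymyrov et
al.~\citep{vladymyrov}. They observe that linear attention can adapt to the noise
by rescaling according to $\sum_i y_i^2$, and prove that two layers handle two
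noise levels in the limit $N\to\infty$. They also use ridge regression with an
estimated noise variance as an experimental baseline. Their limit theorem does not
give finite-sample bounds with $d$ comparable to $N$. Optimality of transformers
for other mixtures of tasks is studied in \citep{pathak,ma}. We know of no earlier
proof of the theorem of \citep{bai} other than the original.

\paragraph{Adaptive ridge regression}
Tuning ridge regression by $\|\by\|^2/N-1$ is an idea of
Dicker~\citep{dicker12,dicker16}. There the noise variance is one and the statistic
estimates the signal strength; here the two roles are exchanged. Dicker shows that
the resulting estimator asymptotically matches oracle ridge regression. We need a
bound for all $N\ge d/10$, including $N=d$, that is explicit in the noise levels,
and we prove it directly.

\paragraph{Techniques}
From \citep{bai} we take the idea of choosing an algorithm from a summary statistic,
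called \emph{pre-ICL testing} there and applied to other tasks. We also follow that
paper in storing the iterate in every token, in forming linear attention from two
ReLU heads, and in handling the bad event by clipping. Integrating a Wishart
resolvent by parts, as in Lemma~\ref{lem:trace}, is a classical
method~\citep{haff,pastur}.

\section{Preliminaries}

We write $u_+=\max\{u,0\}$, applied entrywise to vectors, and $\|\cdot\|$ for the
Euclidean norm. In our statements and proofs, $\cO(\cdot)$ hides absolute constants
only. The setting below is that of \citep{bai}.

\subsection{Transformers}

A transformer acts on tokens $\bh_1,\dots,\bh_{N+1}\in\R^D$. Each of its $L$ layers
applies an attention map with $M$ heads and then an MLP of hidden dimension $D'$:
\[
\bh_i\leftarrow\bh_i+\frac1{N+1}\sum_{m=1}^M\sum_{j=1}^{N+1}
\ip{\bQ_m\bh_i}{\bK_m\bh_j}_+\,\bV_m\bh_j,
\qquad
\bh_i\leftarrow\bh_i+\bW_2(\bW_1\bh_i)_+.
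\]
Here $\bQ_m,\bK_m,\bV_m\in\R^{D\times D}$ and $\bW_1,\bW_2^\top\in\R^{D'\times D}$.
Either map can be skipped by setting its weights to zero. The norm $\nrmp{\btheta}$
of the parameters is the maximum over layers of
\[
\max_m\max\{\op{\bQ_m},\op{\bK_m}\}+\sum_m\op{\bV_m}+\op{\bW_1}+\op{\bW_2}.
\]

\subsection{In-context learning with mixed noise levels}

Fix noise levels $0<\sigma_1<\dots<\sigma_K$ and put
\[
s_k=\sigma_k^2,\qquad \usig=\min\{\sigma_1,1\},\qquad
\osig=\max\{\sigma_K,1\},\qquad a=\usig^2.
\]
Under $\P_k$ we draw independent $\bw_\star\sim\normal(0,\bI_d/d)$,
$\bx_i\sim\normal(0,\bI_d)$ and $\varepsilon_i\sim\normal(0,s_k)$, and set
$y_i=\ip{\bw_\star}{\bx_i}+\varepsilon_i$ for $i\le N+1$. The first $N$ examples
form the dataset $\cD=(\bX,\by)\in\R^{N\times d}\times\R^N$. We take $N\ge2$
throughout, so that $\log N>0$. The input tokens are
\[
\bh_i=[\bx_i;y_i;\mathbf 0;1;t_i]\quad(i\le N),\qquad
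\bh_{N+1}=[\bx_{N+1};0;\mathbf 0;1;t_{N+1}],
\]
where $t_{N+1}=0$ and the tags $t_1,\dots,t_N\in\{\pm1\}$ mark a train-validation
split. We allow any split, including the one with no validation examples. The
\emph{output} is coordinate $d+1$ of the last token after the last layer. The
\emph{prediction} $\hy$ is the output after applying $\clip_R$, the projection onto
$[-R,R]$. As in \citep{bai}, the radius is chosen with the transformer. We take
$R=2\log N$.

\paragraph{Bayes risk}
Let $\BR_k$ be the infimum of $\E_k[\frac12(\widehat y-y_{N+1})^2]$ over all
functions $\widehat y$ of $(\cD,\bx_{N+1})$. Define the ridge estimators
\[
\bw(u)=(\bX^\top\bX+du\,\bI_d)^{-1}\bX^\top\by,\qquad u>0.
\]
Gaussian conditioning gives $\bw(s_k)=\E_k[\bw_\star\mid\cD]$. Thus
$b=\ip{\bw(s_k)}{\bx_{N+1}}$ is the conditional mean of $y_{N+1}$ given
$(\cD,\bx_{N+1})$, and
\begin{equation}\label{eq:bayes}
\E_k\big[\tfrac12(\hy-y_{N+1})^2\big]-\BR_k=\tfrac12\E_k(\hy-b)^2,
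\qquad \E_k b^2=\E_k\|\bw(s_k)\|^2\le1.
\end{equation}

\section{Nearly Bayes-optimal ICL with one ridge regression}\label{sec:main}

Our main result is the following (proof in Appendix~\ref{app:main}).

\begin{theorem}[Nearly Bayes-optimal ICL]\label{thm:main}
Let $N\ge d/10$ and $D\ge3d+6$. There is a transformer with
\[
L=\cO(\usig^{-2}\log N),\qquad M\le2,\qquad D'\le K+2,\qquad
\nrmp{\btheta}=\cO(\osig\sqrt K)
\]
such that, for every $k\in[K]$ and every train-validation split,
\begin{equation}\label{eq:main}
\E_k\big[\tfrac12(\hy-y_{N+1})^2\big]\le\BR_k+
\cO\Big((1+\sigma_k^2)\min\Big\{1,\frac1{\usig\sqrt N}\Big\}\Big).
\end{equation}
\end{theorem}

\paragraph{Comparison with the original theorem}
Both results assume $N\ge d/10$ and hold for all $k$ simultaneously. Their bounds are:
\begin{center}
\begin{tabular}{lll}
\toprule
& \citep[Theorem I.1]{bai} & Theorem~\ref{thm:main}\\
\midrule
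Layers & $\cO(\usig^{-2}\log(N/\usig))$ & $\cO(\usig^{-2}\log N)$\\
Heads & $\cO(K)$ & $2$\\
Token dimension & $\Theta(Kd)$ & $3d+6$\\
MLP hidden dimension & $\cO(K^2)$ & $K+2$\\
Norm & $\cO(\osig Kd\log N)$ & $\cO(\osig\sqrt K)$\\
Excess risk & $\widetilde\cO\big(\osig^2\usig^{-2/3}(\log K/N)^{1/3}\big)$
& $\cO\big(\osig^2\min\{1,\usig^{-1}N^{-1/2}\}\big)$\\
\bottomrule
\end{tabular}
\end{center}
Each bound on the right implies the one on the left. For the last row, use
$\min\{1,u^{-1/2}\}\le u^{-1/3}$ with $u=\usig^2N$. (When $K=1$, we read $\log K$
as $\log 2K$, as it appears in \citep[Lemma I.2]{bai}.) For a mixture
$\pi=\sum_k\Lambda_k\P_k$, the Bayes risk is at least $\sum_k\Lambda_k\BR_k$, since
an infimum of averages is at least the average of the infima.
Averaging~\eqref{eq:main} over $k$ therefore gives \citep[Theorem 17]{bai} as well.

\subsection{Mechanism: Gradient descent with estimated shrinkage}\label{sec:mech}

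Set
\[
\eta=\frac1{25N},\qquad \rho(u)=\frac1{1+\eta du}.
\]
A gradient step of size $\eta$ on $\frac12\|\by-\bX\bw\|^2$, followed by
multiplication by $\rho(u)$, has fixed point $\bw(u)$. Applying the penalty in this
form lets one step size serve all noise levels, however large. Let
$\bar\rho:\R\to\R$ agree with $\rho$ at $s_1,\dots,s_K$, be affine between
consecutive nodes, and be constant on $(-\infty,s_1]$ and on $[s_K,\infty)$. The
whole algorithm is
\begin{equation}\label{eq:alg}
\hs=\frac{\|\by\|^2}N-1,\qquad r=\bar\rho(\hs),\qquad \bw^0=0,\qquad
\bw^{\ell+1}=r\big(\bw^\ell+\eta\bX^\top(\by-\bX\bw^\ell)\big).
\end{equation}
A transformer runs it without error (proof in Appendix~\ref{app:tf}).

\begin{proposition}[Exact implementation]\label{prop:tf}
For every $L_0\ge1$ and $D\ge3d+6$ there is a transformer with $2L_0+\cO(\log N)$
layers, $M\le2$, $D'\le K+2$ and $\nrmp{\btheta}=\cO(\osig\sqrt K)$ whose output on
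every $(\cD,\bx_{N+1})$ and every split is $\ip{\bw^{L_0}}{\bx_{N+1}}$.
\end{proposition}

The last iterate is close to the posterior mean, whichever noise level generated
the data (proof in Appendix~\ref{app:stat}).

\begin{proposition}[Distance to the posterior mean]\label{prop:stat}
Suppose $N\ge d/10$ and $aN\ge1$, and let $L_0=\lceil200a^{-1}\log N\rceil$. There
is an event $\cE$ depending only on $\bX$, with $\P(\cE^c)\le2e^{-N/8}$, such that
for every $k\in[K]$,
\[
\E_k\big[1_\cE\|\bw^{L_0}-\bw(s_k)\|^2\big]\le\frac{162(1+s_k)}{\sqrt{aN}}.
\]
\end{proposition}

The proof bounds the squared error caused by the estimated penalty by $|\hs-s_k|$
times a weighted resolvent trace. The first factor has size $(1+s_k)/\sqrt d$ and
the second has size at most $\sqrt{d/(aN)}$, up to constants. The dimension cancels,
so small $d$ needs no separate treatment, even though $\hs$ is then a poor estimate.

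\section{Conclusion}

Near Bayes-optimality under mixed noise levels follows from one summary statistic
and one ridge regression. The argument uses the normalization
$\E\|\bw_\star\|^2=1$, which is part of the model in the theorem. It does not replace
the general results on validation in \citep[Proposition 15 and Theorem 16]{bai},
which apply beyond this model. It does show that a nearly optimal risk on this task
is not by itself evidence that a transformer validates several predictors.

\appendix

\section{Technical tools}\label{app:tools}

In this appendix $n\ge p$, and $\bZ\in\R^{n\times p}$ has independent
$\normal(0,1)$ entries. The first lemma is a textbook bound, on which the original
proof also relies.

\begin{lemma}[Extreme singular values {\citep[Theorem II.13]{ds}}]\label{lem:sv}
Let $u\ge0$. The largest singular value of $\bZ$ exceeds $\sqrt n+\sqrt p+u$ with
probability at most $e^{-u^2/2}$. The smallest is below $\sqrt n-\sqrt p-u$ with
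probability at most $e^{-u^2/2}$.
\end{lemma}

\begin{lemma}[Resolvent trace]\label{lem:trace}
Let $z>0$ satisfy $n-p+z\ge1$, and put $\bG=(\bZ^\top\bZ+z\bI_p)^{-1}$ and
$T=\tr\bG$. Then
\[
\E T^2\le\frac{p^2}{z(n-1+z)}.
\]
\end{lemma}

\begin{proof}
The matrix $\bF=\bZ\bG$ is a bounded function of $\bZ$ with bounded derivatives, and
\[
\sum_{i,j}Z_{ij}F_{ij}=\tr(\bZ\bG\bZ^\top)=p-zT,\qquad
\frac{\partial F_{ij}}{\partial Z_{ij}}
=G_{jj}-F_{ij}^2-(\bZ\bG\bZ^\top)_{ii}G_{jj}.
\]
Also $\sum_{i,j}F_{ij}^2=T-z\tr\bG^2\le T$. Summing the Gaussian integration by parts
formula $\E[Z_{ij}F_{ij}]=\E[\partial F_{ij}/\partial Z_{ij}]$ over $i,j$ gives
$p-z\E T\ge\E[nT-T-(p-zT)T]$. Hence
\[
p\ \ge\ (n-p-1+z)\,\E T+z\,\E T^2\ \ge\ \frac zp\,(n-1+z)\,\E T^2,
\]
where the last step uses $T\ge zT^2/p$, which holds because $0\le T\le p/z$.
\end{proof}

\section{Proofs for Section~\ref{sec:mech}}

\subsection{Proof of Proposition~\ref{prop:tf}}\label{app:tf}

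Among the zero coordinates of each token, reserve vector slots $\bxi,\bw\in\R^d$
and scalar slots $f,m,r$. This needs $D\ge3d+6$. Since $u=u_+-(-u)_+$, the two heads
$(\bQ,\bK,\bV)$ and $(-\bQ,\bK,-\bV)$ together add
\[
\frac1{N+1}\sum_{j=1}^{N+1}\ip{\bq_i}{\bk_j}\,\bv_j
\]
to token $i$, where $\bq_i=\bQ\bh_i$, $\bk_j=\bK\bh_j$ and $\bv_j=\bV\bh_j$. We
specify such a map by the triple $(\bq_i,\bk_j,\bv_j)$ and the slots it writes to,
omitting zero padding. Constants are available because each token has a coordinate
equal to $1$.

\textbf{Step 1: move the test input aside.}
An MLP with three hidden units sets $f_i=1-(t_i)_+-(-t_i)_+=1\{i=N+1\}$. Let
$J=\lceil\log_2(N+1)\rceil$ and $\beta=(N+1)^{1/(2J)}\le2$. Then $J$ one-unit MLPs
$f\leftarrow f+(\beta-1)f_+$ give $f_i=\sqrt{N+1}\cdot1\{i=N+1\}$. Now apply
$(f_i,f_j,[-\bx_j;\bx_j])$, writing to $[\bx;\bxi]$. Only the pair $i=j=N+1$
contributes, and it has weight one. So the test token now holds the test input in
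slot $\bxi$ and zeros in slots $\bx$ and $y$. It contributes nothing to the sums
over examples below.

\textbf{Step 2: compute $r$.}
Apply $(1,y_j,\frac{N+1}Ny_j)$, writing to $m$. Every token now has
$m=\|\by\|^2/N$. Let $c_k$ be the change in the slope of $\bar\rho$ at $s_k$. All
slopes lie in $[-\eta d,0]$, so $|c_k|\le\eta d\le1$ under our standing assumption
$N\ge d/10$. An MLP with $K+1$ hidden units writes
\[
r=\bar\rho(m-1)=\rho(s_1)\,(1)_+
+\sum_{k=1}^K\osig c_k\Big(\frac{m-1-s_k}{\osig}\Big)_+.
\]
Its matrices have $\cO(K)$ nonzero entries, each $\cO(\osig)$, so their norms are
$\cO(\osig\sqrt K)$.

\textbf{Step 3: iterate.}
Suppose every token holds the same vector $\bw$, as is the case initially. Apply
\[
\big([1;-\bw],\ [y_j;\bx_j],\ (N+1)\eta\,\bx_j\big)
\qquad\text{and then}\qquad (r-1,\ 1,\ \bw),
\]
both writing to $\bw$. At every token, the first map adds
$\eta\bX^\top(\by-\bX\bw)$ and the second multiplies the result by $r$. After $L_0$
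repetitions every token holds $\bw^{L_0}$.

\textbf{Step 4: predict.}
Apply $(\bxi_i,\bw,1)$, writing to $y$. The output is $\ip{\bw^{L_0}}{\bx_{N+1}}$.

We used at most $2L_0+J+4$ layers. Apart from the MLP in Step 2, every weight matrix
has norm $\cO(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:stat}}\label{app:stat}

Fix $k$ and write $s=s_k$ and $\E=\E_k$. Let $\cE$ be the event that every
eigenvalue $\mu$ of $\bX^\top\bX$ satisfies
\[
\sqrt\mu\le5\sqrt N\qquad\text{and}\qquad\sqrt\mu+\sqrt d\ge\sqrt N/2.
\]
The second condition is automatic if $d\ge N$. Since $1+\sqrt{10}+\frac12<5$,
Lemma~\ref{lem:sv} with $u=\sqrt N/2$ gives $\P(\cE^c)\le2e^{-N/8}$. On $\cE$, every
eigenvalue satisfies
\begin{equation}\label{eq:spec}
\eta\mu\le1,\qquad \mu+da\ge a(\mu+d)\ge aN/8.
\end{equation}

\textbf{Step 1: the effective noise variance.}
Define $\tau\in[s_1,s_K]$ by $\rho(\tau)=r$. Note that $s,\tau\ge a$. For $u>0$,
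\begin{equation}\label{eq:rho}
|\rho(u)-\rho(s)|=\eta d\,\rho(s)\rho(u)|u-s|.
\end{equation}
So $|\bar\rho(u)-\rho(s)|\le\eta d\,\rho(s)|u-s|$ at every node $u$. This extends to
all real $u$. Between consecutive nodes, the left side is convex and the right side
is affine, because $s$ is itself a node. Beyond the extreme nodes, the left side is
constant and the right side grows. Taking $u=\hs$ here and $u=\tau$
in~\eqref{eq:rho}, we get
\begin{equation}\label{eq:tau}
\rho(\tau)|\tau-s|\le|\hs-s|.
\end{equation}
Given $\bw_\star$, the labels are independent $\normal(0,\|\bw_\star\|^2+s)$
variables. Hence
\begin{equation}\label{eq:chi}
\hs-s=(U+s)(V-1)+(U-1),
\end{equation}
where $U=\|\bw_\star\|^2\sim\chi^2_d/d$ and $V\sim\chi^2_N/N$ are independent.
As $d\le10N$,
\begin{equation}\label{eq:var}
\E(\hs-s)^2=\frac2N\Big((1+s)^2+\frac2d\Big)+\frac2d\le\frac{62(1+s)^2}d.
\end{equation}

\textbf{Step 2: the cost of using $\tau$ in place of $s$.}
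Let $p=\min\{N,d\}$, and take a singular value decomposition
$\bX=\sum_{j\le p}\sqrt{\mu_j}\,\bu_j\bv_j^\top$. Given $\bX$, we have
$\by\sim\normal(0,\bX\bX^\top/d+s\bI_N)$. So each
$g_j=\ip{\bu_j}{\by}/\sqrt{\mu_j/d+s}$ is conditionally $\normal(0,1)$. From
$\bw(u)=\sum_j\sqrt{\mu_j}\,\ip{\bu_j}{\by}\,\bv_j/(\mu_j+du)$ we obtain the identity
\begin{equation}\label{eq:svd}
\|\bw(\tau)-\bw(s)\|^2=\sum_{j\le p}g_j^2\cdot
\frac{\mu_j|\tau-s|}{\mu_j+d\tau}\cdot
\Big|\frac1{\mu_j+ds}-\frac1{\mu_j+d\tau}\Big|.
\end{equation}
On $\cE$ we have $\mu_j/(\mu_j+d\tau)\le\rho(\tau)$, since $\mu_j\le1/\eta$. The
middle factor is therefore at most $|\hs-s|$ by~\eqref{eq:tau}. The last factor is
at most $1/(\mu_j+da)$. Thus, on $\cE$,
\[
\|\bw(\tau)-\bw(s)\|^2\le|\hs-s|\,S,\qquad
S=\sum_{j\le p}\frac{g_j^2}{\mu_j+da}.
\]
Since $\E[g_i^2g_j^2\mid\bX]\le3$, we have $\E S^2\le3\E T^2$ for
$T=\sum_{j\le p}(\mu_j+da)^{-1}$. Apply Lemma~\ref{lem:trace} to $\bX$ or
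$\bX^\top$, with $n=\max\{N,d\}$ and $z=da$. Its hypothesis holds because either
$n-p\ge1$ or $z=aN\ge1$. It gives $\E T^2\le d/(a(N-1))\le2d/(aN)$. By
Cauchy--Schwarz and~\eqref{eq:var},
\begin{equation}\label{eq:plug}
\E\big[1_\cE\|\bw(\tau)-\bw(s)\|^2\big]
\le\sqrt{\frac{62(1+s)^2}d\cdot\frac{6d}{aN}}\le\frac{20(1+s)}{\sqrt{aN}}.
\end{equation}

\textbf{Step 3: convergence.}
The recursion~\eqref{eq:alg} has fixed point $\bw(\tau)$ and linear part
$r(\bI_d-\eta\bX^\top\bX)$. On $\cE$, by~\eqref{eq:spec} and $r\le\rho(a)$, the
eigenvalues of this symmetric matrix satisfy
\[
0\le r(1-\eta\mu)\le\frac1{(1+\eta da)(1+\eta\mu)}\le\frac1{1+a/200}\le e^{-a/400}.
\]
So $\|\bw^{L_0}-\bw(\tau)\|\le N^{-1/2}\|\bw(\tau)\|$, and the triangle inequality
gives
\[
\|\bw^{L_0}-\bw(s)\|\le2\|\bw(\tau)-\bw(s)\|+N^{-1/2}\|\bw(s)\|.
\]
Square, multiply by $1_\cE$ and take expectations. By~\eqref{eq:plug}
and~\eqref{eq:bayes}, the result is at most
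$160(1+s)/\sqrt{aN}+2/N\le162(1+s)/\sqrt{aN}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $aN<1$, take one layer with all weights zero. It predicts $0$, so its excess risk
is at most $\frac12$ by~\eqref{eq:bayes}, which proves~\eqref{eq:main}.

Otherwise, take the transformer of Proposition~\ref{prop:tf} with
$L_0=\lceil200a^{-1}\log N\rceil$. It has the stated size, and
$\hy=\clip_R\ip{\bw^{L_0}}{\bx_{N+1}}$. Fix $k$. By~\eqref{eq:bayes}, the excess
risk is
\[
\tfrac12\E_k(\hy-b)^2\le\E_k(\hy-\clip_Rb)^2+\E_k(|b|-R)_+^2.
\]

\paragraph{Part I.}
Clipping is $1$-Lipschitz and bounded by $R$, and $\bx_{N+1}\sim\normal(0,\bI_d)$ is
independent of $\cD$. By Proposition~\ref{prop:stat}, the first term is at most
\[
\E_k\big[1_\cE\|\bw^{L_0}-\bw(s_k)\|^2\big]+4R^2\,\P(\cE^c)
\le\frac{162(1+s_k)}{\sqrt{aN}}+\cO(1/N).
\]

\paragraph{Part II.}
Since $b$ is a conditional expectation of $\ip{\bw_\star}{\bx_{N+1}}$, Jensen's
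inequality gives
\[
\E_ke^{|b|/2}\le\E e^{|\ip{\bw_\star}{\bx_{N+1}}|/2}
\le2\,\E e^{\|\bw_\star\|^2/8}=2\Big(1-\frac1{4d}\Big)^{-d/2}\le3.
\]
As $u_+^2\le8e^{u/2}$ and $R=2\log N$, the second term is at most $24/N$.

\paragraph{Conclusion.}
The two terms sum to $\cO((1+s_k)/\sqrt{aN})$. Since $aN\ge1$, this
is~\eqref{eq:main}. \qed

\paragraph{Remark on fixed noise levels}
Lemma~\ref{lem:trace} serves only to obtain the dependence on $\usig$. For fixed
noise levels it can be skipped, and the rate improves to $1/N$. Indeed, on $\cE$ the
coefficient of $g_j^2$ in~\eqref{eq:svd} is at most
\[
\frac{d(\tau-s)^2}{(\mu_j+d\tau)^2}
\le d(\hs-s)^2\Big(\frac{1+\eta d\tau}{\mu_j+d\tau}\Big)^2
\le d(\hs-s)^2\Big(\frac8{aN}+\eta\Big)^2,
\]
by~\eqref{eq:tau} and~\eqref{eq:spec}. From~\eqref{eq:chi} and
$\E(\chi^2_n/n-1)^4=\cO(n^{-2})$ we get $\E(\hs-s)^4=\cO((1+s)^4/d^2)$, so
$\E[(\hs-s)^2g_j^2]=\cO((1+s)^2/d)$. Summing over the $p\le N$ indices replaces the
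right side of~\eqref{eq:plug} by $\cO((1+s)^2/(a^2N))$. Every other error term above
is $\cO(1/N)$. The same transformer therefore also has excess risk
$\cO((1+\sigma_k^2)^2/(\usig^4N))$.

\end{document}
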